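\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{mydefinition}{Definition}
\newtheorem{myassumption}{Assumption}
\newtheorem{mytheorem}{Theorem}
\newtheorem{mylemma}{Lemma}
\newtheorem{myproblem}{Problem}
\newtheorem{myremark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\mathsf{Traces}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}

\title{\LARGE\bf Robustly Complete Timing Abstractions of Dimension-Free Size\\ for Perturbed Event-Triggered LTI Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Timed automata that model the traffic of event-triggered loops allow scheduling to be separated from control design. For perturbed loops, the available automata grow exponentially with the state dimension and may contain many spurious behaviors. We consider LTI systems with a vanishing disturbance, a quadratic trigger such as the $\mathcal L_2$-based one, and a maximal inter-sample time. For each $\delta\in(0,1)$ we construct a timed safety automaton that generates every infinite sequence of inter-sample times of the loop. Conversely, the loop can produce every sequence of the automaton once errors of relative size $\delta$ are admitted in its dynamics and its threshold. If $\kappa$ bounds the normalized operator norms of the loop and the conditioning of the trigger, the automaton has $\exp((\kappa/\delta)^{O(1)})$ locations, whatever the dimension. For fixed $\kappa$ and $\delta$, its construction has arithmetic cost cubic in the dimension. It induces a conic partition, one exponential larger and also dimension-free, with the same guarantee and with regional lower and upper time bounds that are attained under the same errors. An example shows that, for automata with one clock reset at each sample, a dimension-free bound must be at least $\exp(\Omega(1/\delta))$.
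\end{abstract}

\section{Introduction}

In networked control systems, several feedback loops compete for one communication medium. Event-triggered control (ETC) \cite{Tab07,WL09} lowers the demand on the medium by transmitting only when a triggering mechanism (TM) asks for it. The transmissions are then aperiodic, and a scheduler needs a model of when they can occur. Timed safety automata (TSAs) were proposed for this purpose in \cite{KM18}.

Our starting point is the work of Sharifi Kolarijani, Mazo and Keviczky \cite{KMK16} on perturbed LTI systems with the $\mathcal L_2$-based TM of \cite{WL09}. They split each angular coordinate of $\R^n$ into $\bar m$ intervals. For each of the resulting $\bar m^{n-1}$ cones they give LMI conditions for lower and upper bounds on the inter-sample time, and they connect the cones by reachability analysis. The model is exponential in $n$. Its guarantee is also one-sided: neither the slack in the bounds nor the spurious behavior is controlled.

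Later work covers perturbed periodic ETC \cite{FM19} and perturbed nonlinear ETC \cite{DM23}, again with partitions that are exponential in $n$; see \cite[Sec.~3.5]{ETC22}. For unperturbed periodic ETC, Gleizer and Mazo \cite{GM20} remove the dependence on $n$ by grouping states according to their next inter-sample time, or their next $l$ such times \cite{GM21}. These models can have spurious infinite behaviors, and their transitions are found by semidefinite relaxations or by exact solvers of exponential cost. An exact test for single transitions is given in \cite{CWH26} for unperturbed dynamics governed by one symmetric matrix.

Two-sided guarantees are known elsewhere in symbolic control. Liu \cite{Liu18} constructs \emph{robustly complete} abstractions, which lie between a system and a slightly more perturbed copy of it; see also \cite{SMM26} for monotone systems. These constructions grid the state space. When whole state trajectories must be approximated, there are fundamental limits to scalability \cite{DG25}.

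We show that, for timing behavior, robust completeness and dimension-free size can be obtained together. To our knowledge this was not known even for unperturbed loops. Under Assumption~\ref{ass} below, and with a maximal inter-sample time, we obtain:
\begin{enumerate}
\item regional lower and upper bounds that are valid, and that a $\delta$-relaxed loop attains from \emph{every} state of the region (Theorem~\ref{th:bounds});
\item a TSA whose infinite traces lie between those of the loop and those of the relaxed loop, with size independent of $n$ and construction cost cubic in the dimension (Theorem~\ref{th:main});
\item a proof that such a TSA, with one clock reset at each sample, may need $\exp(\Omega(1/\delta))$ locations (Theorem~\ref{th:lower}).
\end{enumerate}
The constants are far too large for direct implementation. The results identify what governs the complexity of a traffic model: accuracy and operator norms, rather than dimension.

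The main idea is that a long execution can be bent slowly, without changing its timing, until it passes through one of a bounded number of directions. The bending resembles Berg's gradual interchange of orbits in operator theory \cite{Berg75}. It uses an auxiliary lemma on quadratic maps, which we assemble from the greedy decomposition of Frieze and Kannan \cite{FK99} and Maurey's sampling argument \cite{Pis81}. That a bounded number of quadratic constraints is tractable in high dimension is known from \cite{Bar93,Bie16}. Storing future inter-sample times in the locations follows \cite{GM21}, and soundness is proved by a backward simulation \cite{LV95}.

\section{Preliminaries}

We write $|y|$ for the Euclidean norm, $\|A\|$ for the spectral norm, $|y|_M=(y^TMy)^{1/2}$, and $\hat y=y/|y|$. The length of a word $u$ is $|u|$. A cone is a set invariant under positive scaling; it need not be convex. Constants hidden in $O(\cdot)$ are absolute. Costs count real arithmetic operations and square roots, and a symmetric eigendecomposition of order $D$ is charged $O(D^3)$.

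\subsection{$\mathcal L_2$-Based ETC System}

Between two samples, the plant evolves as
\begin{equation}\label{plant}
\dot\xi=A\xi-BKx+E\omega,\qquad \xi(0)=x\in\R^n\setminus\{0\},\qquad |\omega(t)|^2\le W|x|^2,
\end{equation}
where $\omega$ is measurable with values in $\R^p$. Put $F=A-BK$ and $e=\xi-x$. The next sample is taken after
\begin{equation}\label{trigger}
\tau=\min\big\{\sigma,\ \inf\{t>0:\ |e(t)|_M\ge|x|_N\}\big\}.
\end{equation}
In \cite{KMK16}, $\sigma>0$ is a time by which every state is assumed to have triggered. We enforce it as a timeout, which changes nothing when that assumption holds. The $\mathcal L_2$-based design used there is
\begin{equation}\label{design}
\begin{gathered}
PA+A^TP-PBB^TP+\gamma^{-2}PEE^TP=0,\qquad P\succ0,\qquad K=B^TP,\\
M=(1-\beta^2)I+K^TK,\qquad N=\tfrac12(1-\beta^2)I+K^TK .
\end{gathered}
\end{equation}
Our construction needs only the following.

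\begin{myassumption}\label{ass}
The number $\kappa\ge4$ satisfies
\[
\sigma\max\{\|A\|,\|F\|,\sqrt W\|E\|\}\le\kappa,\qquad \kappa^{-2}\|M\|I\preceq N\prec M .
\]
\end{myassumption}

Such a $\kappa$ exists whenever $0\prec N\prec M$, and in particular for \eqref{design} with $0<\beta<1$. Since $|e(\tau)|_M\le|x|_N<|x|_M$, the next sample is nonzero.

\subsection{Systems and Traces}

\begin{mydefinition}[Relaxed loop]\label{def:step}
Let $0\le\delta<1$, $0<\tau\le\sigma$ and $x,x'\neq0$. There is a \emph{$\delta$-step} $x\xrightarrow{\tau}_\delta x'$ if, for some measurable $\omega,d$ with $|\omega(t)|^2\le W|x|^2$ and $|d(t)|\le\delta|x|/\sigma$, the solution of
\[
\dot e=Ae+Fx+E\omega+d,\qquad e(0)=0,
\]
has the following properties:
\begin{itemize}
\item $|e(t)|_M<(1+\delta)|x|_N$ for $0\le t<\tau$;
\item $\tau=\sigma$ or $|e(\tau)|_M\ge(1-\delta)|x|_N$;
\item $x'=x+e(\tau)$.
\end{itemize}
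A \emph{$\delta$-execution} is a sequence of consecutive $\delta$-steps. The set $\Tr^\delta(x)$ consists of the sequences $(\tau_0,\tau_1,\dots)$ of durations of infinite $\delta$-executions from $x$.
\end{mydefinition}

The $0$-steps are exactly the steps of \eqref{plant}--\eqref{trigger}. The set of steps grows with $\delta$ and is invariant under multiplying $x$ and $x'$ by a common positive number.

\subsection{Timed Safety Automaton}

As in \cite{KMK16}, our TSAs have one clock, which every edge resets. Such a TSA $\cA$ is a finite directed multigraph whose edges carry time intervals, called guards. The invariant of a location bounds the clock by the largest time in an outgoing guard. For a set $s$ of locations, $\Tr_\cA(s)$ consists of the sequences $(\tau_k)$ for which some infinite path starting in $s$ has $\tau_k$ in the guard of its $k$th edge, for every $k$.

\subsection{Problem Statement}

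\begin{myproblem}\label{prob}
Given $\delta\in(0,1)$, find a TSA $\cA$ and a set of locations $J(x)$ for each $x\ne0$ such that
\begin{equation}\label{sandwich}
\Tr^0(x)\subseteq\Tr_\cA(J(x))\subseteq\Tr^\delta(x).
\end{equation}
\end{myproblem}

The first inclusion is soundness, which is the aim of \cite{KMK16}. The second is robust completeness, adapted from \cite{Liu18}: every property shared by all traces of the relaxed loop also holds on the automaton. The inclusions concern exact inter-sample times, so no timing error accumulates along a trace.

\section{Abstractions of Event-Triggered LTI Systems}\label{sec:abs}

We define the states first, then the regional time bounds, the transitions and the automata. Assumption~\ref{ass} is in force and $\delta\in(0,1)$ is fixed. By rescaling time, absorbing $\sqrt W$ into $E$, and dividing $M$ and $N$ by $\|M\|$, we may assume $\sigma=W=\|M\|=1$. Then
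\begin{equation}\label{norms}
\|A\|,\|F\|,\|E\|\le\kappa,\qquad |y|/\kappa\le|y|_N\le|y|_M\le|y| .
\end{equation}
Set
\[
\epsilon=\frac{\delta}{156\kappa^3},\qquad m=\Big\lceil\frac{4\kappa^3}{\epsilon}\Big\rceil,\qquad \nu=\frac{\epsilon}{2m}.
\]
Note that $m=O(\kappa^6/\delta)$ does not depend on $n$ or $p$.

\subsection{State Set}

A \emph{letter} $a$ specifies a time interval $T_a$, a gain $\rho_a\in\frac1m\mathbb Z\cap(0,2\kappa]$, and one of two types. An \emph{event letter} has $T_a=[(i-1)/m,\,i/m]$ for an integer $i$ with $m/(2\kappa^3)\le i\le m$. A \emph{timeout letter} has $T_a=\{1\}$. Let $\Sigma$ be the set of letters and $t_a=\max T_a$. Every $\tau\in T_a$ satisfies $\tau\ge1/(4\kappa^3)$ and $|\tau-t_a|\le1/m$.

\begin{mydefinition}[Links and chains]
An \emph{$a$-link} from $x$ to $x'$ with tolerance $\lambda$ consists of vectors $e_1,\dots,e_m\in\R^n$ and $\omega_1,\dots,\omega_m\in\R^p$ such that, with $e_0=0$ and for $1\le j\le m$,
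\begin{equation}\label{link}
\begin{gathered}
\big||x|-1\big|\le\lambda,\qquad \big||x'|-1\big|\le\lambda,\qquad |\omega_j|\le1+\lambda,\\
|m(e_j-e_{j-1})-t_a(Ae_j+Fx+E\omega_j)|\le\lambda,\qquad |x+e_m-\rho_ax'|\le\lambda,\\
|e_j|_M-|x|_N\le\lambda,\qquad\text{and, for event letters,}\quad |x|_N-|e_m|_M\le\lambda .
\end{gathered}
\end{equation}
For a word $u=a_1\cdots a_l$, a \emph{$u$-chain} from $x_0$ to $x_l$ with tolerances $\lambda_1,\dots,\lambda_l$ consists of states $x_0,\dots,x_l$ and, for each $i$, an $a_i$-link from $x_{i-1}$ to $x_i$ with tolerance $\lambda_i$.
\end{mydefinition}

\begin{mylemma}\label{lem:link}
(a) If $x\xrightarrow{\tau}_0x'$, then for some letter $a$ with $\tau\in T_a$ there is an $a$-link from $\hat x$ to $\hat x'$ with tolerance $\epsilon$.

(b) If there is an $a$-link from $x$ to $x'$ with tolerance $6\epsilon$, then $x\xrightarrow{\tau}_\delta\rho_ax'$ for every $\tau\in T_a$.
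\end{mylemma}
\begin{proof}See Appendix.\end{proof}

The number of norms in \eqref{link} does not depend on the dimension. The next lemma places every point of the unit ball on an ellipse along which given quadratic functions hardly change, and which meets a fixed finite set at $\phi=\pi/2$.

\begin{mylemma}\label{lem:ellipse}
Let $q_i(z)=z^TQ_iz+2b_i^Tz+q_i(0)$, $1\le i\le k$, be functions on $\R^D$ with $Q_i$ symmetric, $\|Q_i\|\le1$ and $|b_i|\le1$. Let $0<\eta\le1$. At cost $\exp((2k/\eta)^{O(1)})D^3$, one can list $\exp((2k/\eta)^{O(1)})$ pairs $(c,g)$ with the following property. For every $z$ with $|z|\le1$, some listed pair satisfies
\[
\big|q_i\big(c+(z-c)\cos\phi+g\sin\phi\big)-q_i(z)\big|\le\eta\qquad\text{for all $i$ and all }\phi\in\R .
\]
\end{mylemma}
\begin{proof}See Appendix.\end{proof}

\begin{mylemma}[Tests and checkpoints]\label{lem:check}
(a) Let $|u|\le3m$, $0\le\lambda_i\le5\epsilon$ and $|x|,|v|\le3/2$. There is a deterministic test that accepts if a $u$-chain from $x$ to $v$ with tolerances $\lambda_i$ exists, and accepts only if one with tolerances $\lambda_i+\nu$ exists.

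(b) There is a set $V$ of at most $\exp(m^{O(1)})$ vectors of norm at most $3/2$ with the following property. For every $u$-chain with $|u|=2m$ and tolerance $2\epsilon$, there is a $u$-chain with tolerance $4\epsilon$, the same first and last states, and middle state in $V$.

Running a test and computing $V$ each cost $\exp(m^{O(1)})(n+p)^3$.
\end{mylemma}

\begin{proof}
Fix $u$ and stack the variables of a $u$-chain into $z\in\R^D$, where $D=O(m^2(n+p))$. In (a) the two end states are constants, and in (b) they are variables. For tolerances at most $1/2$, \eqref{norms} and \eqref{link} bound the states and the $\omega_j$ by $3/2$, and the $e_j$ by $2\kappa$. Hence $|z|\le R:=5\kappa m$.

The inequalities of the chain involve $O(m^2)$ norms $|Cz+c_0|$, each with $\|C\|,|c_0|\le R$. Apply Lemma~\ref{lem:ellipse} to the functions $\zeta\mapsto R^{-4}|RC\zeta+c_0|^2$, with $\eta=\nu^2/(4R^4)$. For a chain $z$ we obtain a listed pair $(c,g)$ and an ellipse
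\[
z(\phi)=Rc+(z-Rc)\cos\phi+Rg\sin\phi
\]
on which each squared norm differs from its value at $z$ by at most $\nu^2/4$. Each norm thus differs by at most $\nu/2$. No inequality in \eqref{link} contains more than two norms, so every $z(\phi)$ is a $u$-chain with tolerances increased by at most $\nu$.

For (a), accept exactly when one of the listed points $R(c+g)$ is a chain with tolerances $\lambda_i+\nu$.

For (b), let $V$ collect the middle states of norm at most $3/2$ of all points $R(c+g)$, over all $u\in\Sigma^{2m}$. Given a chain $z$ with tolerance $2\epsilon$, every $z(\phi)$ has tolerance $3\epsilon$, so its states satisfy $|x_i(\phi)|\le3/2$. On an ellipse,
\[
\tfrac{d}{d\phi}x_i(\phi)=\tfrac12\big(x_i(\phi+\tfrac\pi2)-x_i(\phi-\tfrac\pi2)\big),
\]
so this derivative also has norm at most $3/2$. Put
\[
\phi_i=\frac\pi2\Big(1-\frac{|i-m|}{m}\Big),\qquad \tilde x_i=x_i(\phi_i),\qquad 0\le i\le2m .
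\]
Then $\tilde x_0=x_0$, $\tilde x_{2m}=x_{2m}$ and $\tilde x_m\in V$. The $i$th link of $z(\phi_i)$ goes from $x_{i-1}(\phi_i)$ to $\tilde x_i$. Replacing its initial state by $\tilde x_{i-1}$ moves that state by at most $3/m$. All expressions in \eqref{link} are $\kappa$-Lipschitz in $x$, so the new link has tolerance $3\epsilon+3\kappa/m\le4\epsilon$.
\end{proof}

The locations are the pairs
\[
L=\{(u,v):\ u\text{ a word over }\Sigma,\ m\le|u|\le3m-1,\ v\in V\}.
\]
A location predicts that the next letters are $u$ and that they lead to the checkpoint $v$. Its \emph{level} is $j=|u|-m$. For $x\neq0$, let $J(x)$ be the set of $(u,v)\in L$ for which the test of Lemma~\ref{lem:check}(a) accepts $u$, $\hat x$, $v$ with the tolerances
\begin{equation}\label{profile}
\epsilon+j\nu\ \text{ on the first $j$ links},\qquad 4\epsilon+j\nu\ \text{ on the last $m$ links}.
\end{equation}
The dependence on $j$ will compensate for the gap $\nu$ of the test. Since $(j+1)\nu\le\epsilon$, each $(u,v)\in J(x)$ has a $u$-chain from $\hat x$ to $v$ with tolerance $5\epsilon$.

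The nonempty sets among
\[
\cR_s=\{x\ne0:\ J(x)=s\},\qquad s\subseteq L,
\]
partition $\R^n\setminus\{0\}$ into at most $2^{|L|}$ cones.

\subsection{Output Map}

Let $\underline\tau_s$ and $\bar\tau_s$ be the least and greatest elements of $\bigcup_aT_a$, where $a$ ranges over the first letters of the locations in $s$. For comparison, let $\underline\tau(x,\theta)$ and $\bar\tau(x,\theta)$ be the infimum and supremum of \eqref{trigger} over all admissible $\omega$ in \eqref{plant}, when the threshold $|x|_N$ is replaced by $\theta|x|_N$. For $\theta=1$ these are the exact extreme inter-sample times from $x$.

\begin{mytheorem}[Regional Lower and Upper Bounds]\label{th:bounds}
Let Assumption~\ref{ass} hold and let $x\in\cR_s$. Then $s\ne\varnothing$, and every inter-sample time of \eqref{plant}--\eqref{trigger} from $x$ lies in $[\underline\tau_s,\bar\tau_s]$. Both $\underline\tau_s$ and $\bar\tau_s$ are durations of $\delta$-steps from $x$. If $\delta':=\delta\ee^\kappa<1$, then
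\begin{equation}\label{tight}
\underline\tau(x,1-\delta')\le\underline\tau_s\le\underline\tau(x,1)\le\bar\tau(x,1)\le\bar\tau_s\le\bar\tau(x,1+\delta').
\end{equation}
\end{mytheorem}

\begin{proof}
Extend any $0$-step of duration $\tau$ from $x$ to an execution of $2m$ steps. Lemma~\ref{lem:link}(a) turns it into a chain with tolerance $\epsilon$, whose first letter $a$ has $\tau\in T_a$. Reroute this chain by Lemma~\ref{lem:check}(b). The first half of the result ends in $V$ and meets \eqref{profile} with $j=0$. Hence $J(x)$ contains a location with first letter $a$, which proves the first two claims.

Conversely, the first letter $a$ of any location in $J(x)$ has an $a$-link from $\hat x$ with tolerance $5\epsilon$. By Lemma~\ref{lem:link}(b) and scaling, every $\tau\in T_a$ is the duration of a $\delta$-step from $x$.

Finally, take a $\delta$-step of duration $\tau$, remove $d$, and keep $\omega$, extended by zero. On $[0,\tau]$ the error changes by at most $\delta|x|(\ee^\kappa-1)/\kappa\le\delta(\ee^\kappa-1)|x|_N$. Its $M$-norm therefore stays below $(1+\delta')|x|_N$ before $\tau$. At $\tau$ it is at least $(1-\delta')|x|_N$, unless $\tau=\sigma$. Thus $\underline\tau(x,1-\delta')\le\tau\le\bar\tau(x,1+\delta')$, and \eqref{tight} follows.
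\end{proof}

\begin{myremark}
Any valid regional interval must contain $[\underline\tau(x,1),\bar\tau(x,1)]$ for each $x$ in its region. By \eqref{tight}, ours are optimal at every state, up to a relative change $\delta'$ of the threshold. Theorem~\ref{th:bounds} takes the place of \cite[Thms.~2 and~3]{KMK16} and does not use them. The argument sketched there for the upper bound estimates the triggering function from above, whereas forcing an event requires an estimate from below.
\end{myremark}

\subsection{Transition Relations}

For $v,v'\in V$ and $w\in\Sigma^{2m}$, write $v\overset{w}{\Rightarrow}v'$ if the test of Lemma~\ref{lem:check}(a) accepts $w$, $v$, $v'$ with all tolerances $5\epsilon$. The edges leaving $(au,v)\in L$ are
\[
(au,v)\xrightarrow{a}(u,v)\quad\text{if }|au|>m,\qquad\qquad
(au,v)\xrightarrow{a}(uw,v')\quad\text{if }|au|=m\text{ and }v\overset{w}{\Rightarrow}v' .
\]

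\begin{mylemma}\label{lem:back}
Let $x\xrightarrow{\tau}_0x'$, and let $a$ be a letter given by Lemma~\ref{lem:link}(a). For every $\ell'\in J(x')$ there is $\ell\in J(x)$ with $\ell\xrightarrow{a}\ell'$.
\end{mylemma}

\begin{proof}
Let $\ell'=(u',v')$ have level $j$. Acceptance gives a $u'$-chain from $\hat x'$ to $v'$ with the tolerances \eqref{profile} increased by $\nu$. Prepend the $a$-link from $\hat x$ to $\hat x'$. The result is an $au'$-chain with tolerance $\epsilon+(j+1)\nu$ on its first $j+1$ links and $4\epsilon+(j+1)\nu$ on its last $m$ links.

If $j<2m-1$, these are the tolerances \eqref{profile} of level $j+1$. Hence $\ell=(au',v')\in J(x)$ is as required.

If $j=2m-1$, the first $2m$ links have tolerance $2\epsilon$ and the last $m$ have tolerance $5\epsilon$. Reroute the first $2m$ links through some $v\in V$ by Lemma~\ref{lem:check}(b), and write $u'=uw$ with $|u|=m-1$. The first $m$ links now show that $\ell=(au,v)\in J(x)$. The remaining $2m$ links show that $v\overset{w}{\Rightarrow}v'$. Thus $\ell\xrightarrow{a}\ell'$.
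\end{proof}

\subsection{Timed Safety Automata Representation}

We define two automata. In both, an edge with letter $a$ has guard $T_a$, so all clock constants are integers in the time unit $\sigma/m$.
\begin{itemize}
\item $\cA$ has the locations $L$ and the edges above.
\item $\cQ$ has the nonempty subsets of $L$ as locations. It has an edge $s\xrightarrow{a}s'$ when every $\ell'\in s'$ has some $\ell\in s$ with $\ell\xrightarrow{a}\ell'$.
\end{itemize}
The automaton $\cA$ guesses future letters. The automaton $\cQ$ is a quotient model, as in \cite{KMK16}: its location is the cone that contains the current sample.

\begin{mytheorem}[Dimension-Free Robustly Complete Abstraction]\label{th:main}
There is an absolute constant $c_*$ with the following property. Let \eqref{plant}--\eqref{trigger} satisfy Assumption~\ref{ass}, let $\delta\in(0,1)$, and put $Z=\exp((\kappa/\delta)^{c_*})$. Then:
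\begin{enumerate}
\item $\cA$ has at most $Z$ locations, and $\cQ$ has at most $2^Z$.
\item Constructing $\cA$, and evaluating $J(x)$ for a given $x$, each cost at most $Z(n+p)^3$.
\item If $x\in\cR_s$, $x'\in\cR_{s'}$ and $x\xrightarrow{\tau}_0x'$, then $\cQ$ has an edge from $s$ to $s'$ whose guard contains $\tau$.
\item For every $x\ne0$,
\[
\Tr^0(x)\subseteq\Tr_\cQ(\{J(x)\})\subseteq\Tr_\cA(J(x))\subseteq\Tr^\delta(x).
\]
\end{enumerate}
In particular, both automata solve Problem~\ref{prob}.
\end{mytheorem}

\begin{proof}
We have $|\Sigma|=m^{O(1)}$ and $|L|\le|\Sigma|^{3m}|V|$. The edges of $\cA$ require $|V|^2|\Sigma|^{2m}$ tests, and $J(x)$ requires $|L|$ tests. Since $m=O(\kappa^6/\delta)$ and $\kappa/\delta\ge4$, Lemma~\ref{lem:check} gives 1) and 2).

The sets $J(x)$ are nonempty by Theorem~\ref{th:bounds}. So 3) follows from Lemma~\ref{lem:back}, and it implies the first inclusion in 4).

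For the second inclusion, take an infinite path $s_0\xrightarrow{a_0}s_1\xrightarrow{a_1}\cdots$ of $\cQ$ with $s_0=J(x)$. For each $k$, choose a location in $s_k$ and follow predecessors back to $s_0$. This gives a path of $\cA$ from $J(x)$ that reads $a_0\cdots a_{k-1}$. As $L$ is finite, K\H{o}nig's lemma gives an infinite path from $J(x)$ that reads $a_0a_1\cdots$.

For the third inclusion, take an infinite path of $\cA$ from $(u,v_0)\in J(x)$. It reads $uw_1w_2\cdots$, where $v_0\overset{w_1}{\Rightarrow}v_1\overset{w_2}{\Rightarrow}\cdots$. The accepted tests provide a $u$-chain from $\hat x$ to $v_0$ and $w_i$-chains from $v_{i-1}$ to $v_i$, all with tolerance $6\epsilon$. Concatenate them, and call the states $y_0=\hat x,y_1,\dots$ and the letters $a_0,a_1,\dots$. For any choice of $\tau_k\in T_{a_k}$, Lemma~\ref{lem:link}(b) gives $y_k\xrightarrow{\tau_k}_\delta\rho_{a_k}y_{k+1}$. Hence $x_k=|x|\rho_{a_0}\cdots\rho_{a_{k-1}}y_k$ defines a $\delta$-execution from $x$ with durations $\tau_k$.
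\end{proof}

\section{Example}

The following family shows that exponential growth in $1/\delta$ cannot be avoided, even for the design \eqref{design}. Its state stores a binary word, which the inter-sample times repeat.

Let $n=2h+1\ge3$, and index coordinates modulo $n$. Let $f$ be the coordinate vector of index $0$, and let $U$ be the shift $(Ux)_j=x_{j+1}$. Since $n$ is odd, $U$ is a rotation. So $U=\ee^H$ for a real skew-symmetric $H$ with $\|H\|\le\pi$. For a sufficiently large absolute constant $b$, put $\delta_n=1/(b^2n)$ and
\begin{equation}\label{example}
A=-I+H/b,\qquad B=\delta_nf/\sqrt2,\qquad P=I/\delta_n,\qquad \beta^2=\tfrac12,\qquad W=0,\qquad\sigma=3 .
\end{equation}
Then \eqref{design} holds with $K=f^T/\sqrt2$, any $\gamma>0$, and $E=\gamma\delta_n(2I/\delta_n+K^TK)^{1/2}$. We have $2M=I+ff^T$ and $2N=\frac12I+ff^T$. Assumption~\ref{ass} holds with $\kappa=9$ for every $n$.

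\begin{mytheorem}[Size Lower Bound]\label{th:lower}
Consider the loop \eqref{example} and $0<\delta\le\delta_n$. Every TSA with one clock, reset on each edge, that solves Problem~\ref{prob} has at least $\ee^{(n-1)/16}$ locations.
\end{mytheorem}
\begin{proof}See Appendix.\end{proof}

For small $\delta$, take the largest odd $n\le1/(b^2\delta)$. At $\kappa=9$, the worst-case number of locations needed, over all dimensions, therefore lies between $\exp(\Omega(1/\delta))$ and $\exp(\delta^{-O(1)})$. The example also excludes any bound polynomial in both $n$ and $1/\delta$.

\section{Conclusions and Future Work}

Under a bound on the operator norms and on the conditioning of the trigger, a perturbed event-triggered LTI system with a timeout has a sound and robustly complete timing abstraction whose size does not depend on the dimension. The guarantee holds from each initial state and over an infinite horizon.

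Several questions remain. Our upper and lower bounds differ in the power of $1/\delta$ in the exponent. We do not know whether a quotient model needs the second exponential. The automata also contain no transmissions forced by a scheduler, so completeness for scheduling games is not addressed.

\appendix

\textbf{Lemma~\ref{lem:link}:}
(a) By scaling, let $|x|=1$. On $[0,\tau]$ we have $|e|_M\le|x|_N\le1$. By \eqref{norms}, $|e|\le\kappa$ and $|\dot e|\le\kappa^2+2\kappa\le2\kappa^2$. Thus $0<|x'|\le\kappa+1$, and $\rho_a=\lceil m|x'|\rceil/m$ is an admissible gain. If $\tau=1$, take the timeout letter with this gain. Otherwise $|e(\tau)|\ge|e(\tau)|_M=|x|_N\ge1/\kappa$, so $\tau\ge1/(2\kappa^3)$, and we take the event letter with $i=\lceil m\tau\rceil$.

Let $e_j=e(j\tau/m)$. Let $\omega_j$ and $\bar e_j$ be the averages of $\omega$ and $e$ on $[(j-1)\tau/m,\,j\tau/m]$. Then
\[
m(e_j-e_{j-1})=\tau(A\bar e_j+Fx+E\omega_j),\qquad|\bar e_j-e_j|\le2\kappa^2/m .
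\]
Replacing $\bar e_j$ by $e_j$ and $\tau$ by $t_a$ changes the right side of the equality by at most $(2\kappa^3+2\kappa^2)/m\le\epsilon$. Also $|x+e_m-\rho_a\hat x'|\le1/m\le\epsilon$. The other inequalities of \eqref{link} hold with tolerance zero.

(b) Put $\lambda=6\epsilon\le1/2$, so that $\delta=26\kappa^3\lambda$. Let $f_j=Ae_j+Fx+E\omega_j$. From \eqref{norms} and \eqref{link},
\[
\tfrac12\le|x|\le\tfrac32,\qquad|e_j|\le2\kappa,\qquad |f_j|+\lambda\le3\kappa^2,\qquad|e_j-e_{j-1}|\le3\kappa^2/m\le\lambda .
\]
The vector $\Delta=\rho_ax'-x-e_m$ has $|\Delta|\le\lambda$. Given $\tau\in T_a$, let $e(t)$ interpolate linearly the values $e_j+j\Delta/m$ at the times $j\tau/m$. Then $e(0)=0$ and $x+e(\tau)=\rho_ax'\neq0$.

On the $j$th subinterval, put $\omega(t)=|x|\omega_j/(1+\lambda)$, so that $|\omega(t)|\le|x|$. On that subinterval,
\[
|\omega(t)-\omega_j|\le2\lambda,\qquad|e(t)-e_j|\le2\lambda,\qquad
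\tau|\dot e-f_j|\le2\lambda+|t_a-\tau||f_j|\le3\lambda .
\]
Since $\tau\ge1/(4\kappa^3)$, the residual $d=\dot e-Ae-Fx-E\omega$ satisfies
\[
|d|\le12\kappa^3\lambda+4\kappa\lambda\le\delta/2\le\delta|x| .
\]
By convexity, $|e(t)|_M\le|x|_N+2\lambda$ on $[0,\tau]$. For an event letter $|e(\tau)|_M\ge|x|_N-2\lambda$, and for a timeout letter $\tau=1$. As $2\lambda\le4\kappa\lambda|x|_N<\delta|x|_N$, all conditions of Definition~\ref{def:step} hold. \hfill$\blacksquare$

\medskip
\textbf{Lemma~\ref{lem:ellipse}:}
Put $\alpha=\eta/8$, $r=\lceil13k/\alpha^2\rceil$ and $\mu=\alpha/r$.

\emph{The list.} Let $\Theta$ be the set of points of $(\alpha/k)\mathbb Z^k$ in the unit $\ell_1$-ball. Rounding toward zero shows that every point of that ball is within $\ell_1$-distance $\alpha$ of $\Theta$. Write $Q_\theta=\sum_i\theta_iQ_i$. For $\theta\in\Theta$, let $\lambda_{\theta1}\ge\dots\ge\lambda_{\theta r}$ be the $r$ largest positive eigenvalues of $Q_\theta$, with orthonormal eigenvectors $u_{\theta j}$. If there are fewer than $r$, complete both lists with zeros. Let $\mathcal U$ be the set of all $\pm u_{\theta j}$.

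A \emph{move} replaces a vector $c$ by $c+\mu w$, where $w\in\mathcal U$ or $w=\pm(Q_ic+b_i)/3$ for some $i$. List all pairs $(c,g)$ in which $c$ is reached from $0$ in at most $\mu^{-2}$ moves and $g=r^{-1/2}(u_1+\dots+u_r)$ with all $u_l\in\mathcal U$. Since $|\mathcal U|\le2r(2k/\alpha+1)^k$, the number of pairs is at most
\[
(|\mathcal U|+2k+1)^{\mu^{-2}}\,|\mathcal U|^r\le\exp((2k/\eta)^{O(1)}).
\]
The list requires $|\Theta|$ eigendecompositions and $O(D^2)$ operations per move or summand, which gives the stated cost.

\emph{Choice of $c$.} Given $z$, start at $c=0$. Make a move whenever an allowed $w$ has $w^T(z-c)>\mu$. As long as $|z-c|\le1$, we have $|c|\le2$ and $|w|\le1$, so each move lowers $|z-c|^2$ by more than $\mu^2$. The process therefore stops within $\mu^{-2}$ moves. At that point $y=z-c$ and $h_i=Q_ic+b_i$ satisfy
\[
|y|\le1,\qquad|h_i|\le3,\qquad|h_i^Ty|\le3\mu,\qquad|u^Ty|\le\mu\quad(u\in\mathcal U).
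\]

\emph{A covariance that imitates $y$.} Let $X_\theta=r^{-1}\sum_ju_{\theta j}u_{\theta j}^T$. Then $0\preceq X_\theta\preceq I/r$ and $\tr X_\theta\le1$. For $\theta\in\Theta$,
\[
y^TQ_\theta y\le\sum_j\lambda_{\theta j}(u_{\theta j}^Ty)^2+\lambda_{\theta r}\le r\mu^2+\tr(Q_\theta X_\theta)\le\alpha+\tr(Q_\theta X_\theta).
\]
Let $\mathcal K$ be the convex hull of the $X_\theta$. By approximation from $\Theta$, every $\theta$ in the unit $\ell_1$-ball has some $X\in\mathcal K$ with $y^TQ_\theta y-\tr(Q_\theta X)\le3\alpha$. This expression is affine in each of $\theta$ and $X$, and both range over polytopes. By von Neumann's minimax theorem, a single $X\in\mathcal K$ works for all $\theta$. Hence
\[
|y^TQ_iy-\tr(Q_iX)|\le3\alpha\qquad(1\le i\le k).
\]

\emph{Choice of $g$.} The matrix $X$ is the covariance of a symmetric random vector with values in $\mathcal U$. Take independent copies $u_1,\dots,u_r$ and put $g=r^{-1/2}\sum_lu_l$. Since $\mathbb E\,gg^T=X\preceq I/r$,
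\[
\mathbb E(h_i^Tg)^2\le9/r,\qquad\mathbb E(y^TQ_ig)^2\le1/r .
\]
The variable
\[
g^TQ_ig=\frac1r\sum_lu_l^TQ_iu_l+\frac2r\sum_{l<l'}u_l^TQ_iu_{l'}
\]
has mean $\tr(Q_iX)$. Its summands are uncorrelated, by independence and symmetry, and $\mathbb E(u_l^TQ_iu_{l'})^2\le1/r$ for $l\neq l'$. Its variance is thus at most $3/r$. Summed over $i$, the three bounds total $13k/r\le\alpha^2$. So some outcome $g$ satisfies, for all $i$,
\[
|h_i^Tg|\le\alpha,\qquad|y^TQ_ig|\le\alpha,\qquad|g^TQ_ig-y^TQ_iy|\le4\alpha .
\]
The difference $q_i(c+y\cos\phi+g\sin\phi)-q_i(z)$ equals
\[
2(\cos\phi-1)h_i^Ty+2\sin\phi\;h_i^Tg+\sin2\phi\;y^TQ_ig+\sin^2\!\phi\,(g^TQ_ig-y^TQ_iy).
\]
Its absolute value is at most $12\mu+2\alpha+\alpha+4\alpha\le\eta$. \hfill$\blacksquare$

\medskip
\textbf{Theorem~\ref{th:lower}:}
The proof is a fooling-set argument \cite{Bir92}. It suffices to treat $\delta=\delta_n$, so that $bn\delta=1/b$. Hidden constants are independent of $n$ and of $b$, provided $b$ is large. Let $G(t)=\ee^{tH/b}$, which is orthogonal, and let $\chi(t)=(1-\ee^{-t})^2$.

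\emph{Step 1: one inter-sample time.} In a $\delta$-step from a unit vector $y$, we have $\dot\xi=A\xi+O(\delta)$. Hence $e(t)=\ee^{-t}G(t)y-y+O(\delta)$, and
\[
2|e(t)|_M^2=\chi(t)\big(1+(f^Ty)^2\big)+O(1/b),\qquad 2|y|_N^2=\tfrac12+(f^Ty)^2 .
\]
The ratio of $\frac12+(f^Ty)^2$ to $1+(f^Ty)^2$ lies in $[\frac12,\frac34]$, while $\chi(1)<0.4$ and $\chi(5/2)>0.84$. For large $b$, every duration $\tau$ therefore lies in $[1,5/2]$. The timeout is inactive, so $|e(\tau)|_M^2=|y|_N^2+O(\delta)$. The normalized successor is $y'=G(\tau)y+O(\delta)$. With
\[
\Psi(t,y)=\frac{|\ee^{-t}G(t)y-y|^2-\frac12}{1-\chi(t)},
\]
the triggering equation becomes
\begin{equation}\label{onestep}
(1-\chi(\tau))\,\Psi(\tau,y)=(f^Ty)^2-(\ee^{-\tau}f^Ty'-f^Ty)^2+O(\delta).
\end{equation}
For $t\in[1,5/2]$ and unit $y$, the function $\Psi$ is $O(1)$-Lipschitz in $y$, and $\Psi(t,G(s)y)=\Psi(t,y)$ for all $s$. Moreover, $\partial_t\Psi=\dot\chi/(2(1-\chi)^2)+O(1/b)$. So $c_1\le\partial_t\Psi\le c_2$ for absolute constants $c_1,c_2>0$.

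\emph{Step 2: reading the initial state.} Take a $\delta$-execution with normalized samples $y_0=\zeta,y_1,\dots$ at times $t_0=0$, $t_{k+1}=t_k+\tau_k$. Let $\mathcal I$ be $\{0,\dots,n-1\}$ or $\{n,\dots,2n-1\}$. Suppose that indices $k(j)$ satisfy $|t_{k(j)}-bj|\le9$ for $j\in\mathcal I$. We claim that
\begin{equation}\label{read}
\Big(\sum_{j\in\mathcal I}(f^Ty_{k(j)}-\zeta_j)^2\Big)^{1/2}=O(1/b).
\end{equation}
We use the power-series estimate familiar from nonharmonic Fourier series \cite{DS52}. With $s_j=t_{k(j)}/b-j$, every vector $v$ satisfies
\[
f^TG(t_{k(j)})v=f^TU^j\ee^{s_jH}v=\sum_{l\ge0}\frac{s_j^l}{l!}(H^lv)_j .
\]
Since $|s_j|\le9/b$ and $\mathcal I$ contains each residue once, this sequence in $j$ is within Euclidean distance $(\ee^{9\pi/b}-1)|v|$ of $(v_j)_{j\in\mathcal I}$. In particular, its norm is $O(|v|)$.

By Step 1, $y_k=G(t_k)(\zeta+\sum_{1\le i\le k}d_i)$ with $|d_i|=O(\delta)$. Each $d_i$ contributes $O(\delta)$ to the left side of \eqref{read}, because deleting the entries with $k(j)<i$ does not increase a norm. Only $O(bn)$ indices $i$ occur, as $\tau_k\ge1$. Their total contribution is $O(bn\delta)=O(1/b)$, which proves \eqref{read}.

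Now assume $|t_{k(j)}-bj|\le6$. Then \eqref{read} applies both to the indices $k(j)$ and to the indices $k(j)+1$. Substituting in \eqref{onestep}, and using $|\zeta|=1$ and the Cauchy--Schwarz inequality, we get
\[
\sum_{j\in\mathcal I}\big|\Psi(\tau_{k(j)},y_{k(j)})-\zeta_j^2\big|=O(1/b).
\]
For consecutive $j,j+1\in\mathcal I$, we have $y_{k(j+1)}=G(s)y_{k(j)}+O(b\delta)$ for some $s$. Replacing $y_{k(j+1)}$ by $y_{k(j)}$ in $\Psi$ thus costs $O(b\delta)$. For $0\le i<h$, put $j=\min\mathcal I+2i$ and $D_i=\tau_{k(j)}-\tau_{k(j+1)}$. The mean value theorem gives numbers $\theta_i\in[c_1,c_2]$ with
\begin{equation}\label{diff}
\sum_{i=0}^{h-1}\big|\theta_iD_i-(\zeta_{2i}^2-\zeta_{2i+1}^2)\big|=O(1/b).
\end{equation}

\emph{Step 3: splicing two traces.} For $w\in\{\pm1\}^h$, define a unit vector $x^w$ as follows. Its coordinates $(2i,2i+1)$ are $(h^{-1/2},0)$ if $w_i=1$ and $(0,h^{-1/2})$ otherwise, and its last coordinate is zero. In the $0$-execution from $x^w$, let $k_w(j)$ be the first index with $t_k\ge bj$. For either choice of $\mathcal I$, \eqref{diff} shows that
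\begin{equation}\label{signs}
w_iD_i\ge\frac1{2c_2h}\qquad\text{for all but $O(h/b)$ indices }i .
\end{equation}

Let a TSA solve Problem~\ref{prob}. For each $w$, fix a path from $J(x^w)$ that generates the trace of $x^w$, and record its location after $k_w(n)$ edges. Suppose that $w$ and $w'$ record the same location. Follow the path of $w$ up to that point, and the path of $w'$ afterwards. The clock is reset at the junction, so this generates a trace in $\Tr_\cA(J(x^w))$. By \eqref{sandwich}, it is the trace of a $\delta$-execution.

Both junction times lie in $[bn,bn+3]$, so the sampling times inherited from $w'$ shift by at most $3$. Hence \eqref{diff} applies twice to the spliced execution, with the same $\zeta$. On $\{0,\dots,n-1\}$ it involves the differences $D_i$ of $w$. On $\{n,\dots,2n-1\}$ it involves the differences $D_i'$ of $w'$. Subtracting, we find $\theta_i,\theta_i'\in[c_1,c_2]$ with
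\[
\sum_i|\theta_iD_i-\theta_i'D_i'|=O(1/b).
\]
If $w_i\ne w_i'$ and $i$ is not an exception in \eqref{signs} for either word, the $i$th term is at least $c_1/(c_2h)$. So $w$ and $w'$ differ in $O(h/b)$ positions. Fix $b$ so large that this number is less than $h/4$.

By Hoeffding's inequality, at most $2^h\ee^{-h/8}$ words lie within Hamming distance $h/4$ of a given word. Each location is therefore recorded by at most that many words, and there are at least $\ee^{h/8}=\ee^{(n-1)/16}$ locations. \hfill$\blacksquare$

\end{document}
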